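# Un-trained convolutional generators beyond sparsity: Gradient descent outperforms total variation and wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly initialized convolutional network, fitted to the measurements of a single image, often reconstructs that image better than total variation (TV) or wavelet $\ell_1$ minimization. The known guarantees for over-parameterized networks do not explain this, since they describe a regime in which the network is a linear smoother. We prove such an advantage for a two-layer deep decoder of polynomial width, with band-limited upsampling and channel normalization, whose parameters are all fitted by gradient descent until convergence. The limit is, up to an arbitrarily small error, the minimizer of an explicit shift-invariant entropy. From $m$ Gaussian measurements it recovers piecewise smooth images with $C^s$ edges, $s\ge2$, with error $m^{-(3s-1)/(5s-1)}$, while anisotropic TV and Haar $\ell_1$ minimization cannot improve on $m^{-1/2}$. It recovers a filament of width $w$ along a $C^s$ curve from $w^{-1/s}$ measurements, which is optimal among all methods, while TV and Haar minimization need $w^{-1}$. These rates hold up to logarithmic factors.

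## 1 Introduction

The deep image prior [UVL18] and the deep decoder [HH19] showed that a convolutional network can serve as an image model without being trained on any data. Much of the interest in these networks comes from a comparison. In compressive sensing experiments they are often more accurate than the classical training-free methods, namely TV minimization and $\ell_1$ minimization in a wavelet basis [Vee+18, Hec19, ARL20].

Heckel and Soltanolkotabi [HS20b] explained why an over-parameterized generator needs no regularization in compressive sensing: gradient descent selects a smooth image among those consistent with the measurements. In their regime the estimate is essentially a linear function of the measurements. It therefore cannot adapt to the position of an edge, as the classical methods do.

This paper addresses the comparison itself. We (i) determine which image gradient descent selects when the generator retains the channel normalization of the deep decoder, and (ii) prove that this image is more accurate than the classical estimates, by polynomial factors.

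### 1.1 Un-trained networks and classical compressive sensing

Let $x^*\in\mathbb R^n$ be a periodic $N\times N$ image, $n=N^2$, scaled so that $\|x^*\|_2\le1$. We observe $y=Ax^*$ with $A\in\mathbb R^{m\times n}$. We call $A$ *Gaussian* if its entries are iid $\mathcal N(0,1/m)$. Given a generator $G$ with parameters $\theta$, we run gradient descent on
$$\mathcal L(\theta)=\tfrac12\|AG(\theta)-y\|_2^2 \tag{1}$$
and return the limiting output $x_\infty$. There is no penalty and no early stopping.

The classical estimates minimize a convex function subject to $Ax=y$. We consider three such functions: the anisotropic total variation $\mathrm{TV}(x)=\sum_p\|\nabla x(p)\|_1$, its isotropic version $\sum_p\|\nabla x(p)\|_2$, and the $\ell_1$ norm of the coefficients in the bivariate Haar basis. Here $\nabla x(p)\in\mathbb R^2$ contains the two forward differences at pixel $p$.

### 1.2 Contributions

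- **Implicit bias.** For every measurement matrix, gradient descent on a polynomially wide generator converges, and its output is arbitrarily close to the consistent image that minimizes an explicit convex function $Q$.

- **Images with edges.** For piecewise smooth images, the error from $m$ Gaussian measurements is of order $m^{-5/9}$ when the edges are $C^2$, up to logarithms. The exponent tends to $3/5$ as the edges become smoother. On the same class, anisotropic TV and Haar minimization have exponent at most $1/2$.

- **Thin structures.** A filament that is one pixel wide and follows a $C^s$ curve is recovered from $n^{1/(2s)}\log^3n$ measurements. No method succeeds with substantially fewer than $n^{1/(2s)}$. Both versions of TV minimization, and Haar minimization, are no better than the zero estimate until $m$ is of order $\sqrt n$.

Two observations drive these results. First, a normalized ReLU channel can be a long, thin, curved needle, so the generator contains a dictionary adapted to curves. Second, $Q$ is both uniformly convex and shift invariant, and together these properties give rates faster than $m^{-1/2}$.

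Section 2 defines the generator, and Section 3 treats its infinite-width limit. Section 4 states the main results, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and outline the proofs, which are given in full in the appendix.

## 2 Convolutional generators

Fix an integer $q\ge1$, let $N>2q$, and put $D=(2q+1)^2$. Let $V$ be the space of real trigonometric polynomials on the torus $[-\frac12,\frac12)^2$ of degree at most $q$ in each variable. Let $U\in\mathbb R^{n\times D}$ be band-limited upsampling from a $(2q+1)\times(2q+1)$ grid, scaled to have orthonormal columns. Its range consists of the images $(z(p/N)/N)_p$ with $z\in V$. Such an image has Euclidean norm $\|z\|_{L^2}$.

Let $e$ be the positive constant image of unit norm and $P=I-ee^T$. A channel with weights $\mathbf c\in\mathbb R^D$ applies upsampling, a ReLU and channel normalization:
$$\phi(\mathbf c)=\frac{P\,\mathrm{ReLU}(U\mathbf c)}{\sqrt{\|P\,\mathrm{ReLU}(U\mathbf c)\|_2^2+\epsilon^2}},\qquad \epsilon=n^{-9}.$$
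Note that $\|\phi\|_2\le1$, that $\phi\perp e$, and that $\phi$ is $1/\epsilon$-Lipschitz. The generator with $k$ channels is
$$G(\theta)=b\,e+\sum_{j=1}^k v_j\gamma_j\,\phi(\mathbf c_j). \tag{2}$$
The $\gamma_j$ are the gains of the normalization layer and the $v_j$ are the output weights. The offsets of the normalization layer only add a constant image, so we merge them into one bias $b$. The model analyzed in [HS20b] omits the normalization and fixes the output weights.

We draw the $\mathbf c_j$ independently and uniformly from the unit sphere, and set $\gamma_j=k^{-1/2}$, $v_j=0$ and $b=0$. All parameters follow
$$\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L(\theta_\tau)$$
with a common step size. The derivative of the ReLU at zero may be any number in $[0,1]$. We write $x_\tau=G(\theta_\tau)$.

We measure the complexity of an image by the *generator norm* $\|\cdot\|_G$, whose unit ball is the convex hull of $\pm e$ and of all $\pm\phi(\mathbf c)$ with $\|\mathbf c\|_2=1$. It is the least total weight with which such channels and the bias can represent the image.

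Throughout, $C,c>0$ are constants that may change from line to line. They depend only on $q$ and on the parameters $s,L$ of the image classes in Section 4.

## 3 Signal recovery with infinitely wide generators

We start with an informal calculation, which Theorem 2 makes rigorous. Suppose that the $\mathbf c_j$ do not move and that the step size is infinitesimal. Let $\xi$ be the time integral of $A^T(y-AG)$. The gradient equations then give $b=\langle\xi,e\rangle$ and $v_j\gamma_j=\frac1{2k}\sinh(2\langle\xi,\phi(\mathbf c_j)\rangle)$. As $k\to\infty$ the output becomes $\nabla F(\xi)$, where
$$F(\xi)=\tfrac12\langle\xi,e\rangle^2+\tfrac14\,\mathbb E\big[\cosh(2\langle\xi,\phi(\mathbf c)\rangle)-1\big]$$
and $\mathbf c$ is uniform on the sphere. Since $\xi$ stays in the range of $A^T$, this suggests the estimate
$$\bar x=\arg\min\{Q(x):Ax=y\},\qquad Q(x)=\sup_\xi\ \langle\xi,x\rangle-F(\xi). \tag{3}$$
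The function $Q$ is the least hyperbolic entropy of a mixture of channels that represents $x$.

The error of $\bar x$ depends on the size of $x^*$ and on its modulus of continuity, both in the generator norm:
$$B=1+\|x^*\|_G,\qquad \omega(\delta)=\max_{d\in\mathbb Z^2,\ \|d\|_\infty\le\delta N}\|x^*-x^*(\cdot-d)\|_G .$$

**Theorem 1.** *Let $A$ be Gaussian with $\log^3n\le m\le n/4$, and put $\tilde m=m/\log^3n$. With probability at least $1-2e^{-cm}$, for all $x^*$ with $\|x^*\|_2\le1$ and all $\delta\in[2/N,1]$,*
$$\|\bar x-x^*\|_2\le C\left(\sqrt{\frac{B\,\omega(\delta)}{\tilde m}}+\frac{B}{\delta\,\tilde m}\right). \tag{4}$$

Taking $\delta=1$ gives the bound $CB/\sqrt{\tilde m}$, which is what norm minimization would suggest. If $B\le C$ and $\omega(\delta)\le C\delta^\beta$, then optimizing over $\delta$ gives the faster rate $\tilde m^{-(1+\beta)/(2+\beta)}$.

## 4 Main results for compressive sensing with convolutional generators

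Our first main result identifies the limit of gradient descent at finite width and finite step size. Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $A$.

**Theorem 2.** *There is a constant $C$, depending only on $q$, with the following property. Let $A\ne0$ and $0<\zeta\le1$, and suppose that*
$$k\ge(n\kappa/\zeta)^C,\qquad \eta\|A\|^2\le(n\kappa/\zeta)^{-C}.$$
*With probability at least $1-e^{-\sqrt k}$ over the initialization, for every $x^*$ with $\|x^*\|_2\le1$, gradient descent on (1) converges, and*
$$\|Ax_\tau-y\|_2\le\|A\|\big(1-\eta\|A\|^2(n\kappa)^{-C}\big)^\tau,\qquad \|x_\infty-\bar x\|_2\le\zeta .$$

We apply this to two image models. A function $f$ on the torus is discretized by integrating over pixels:
$$(Sf)(p)=N\int_{(p+[0,1)^2)/N}f .$$
Then $\|Sf\|_2\le\|f\|_{L^2}$.

Fix an integer $s$ with $2\le s\le q+1$ and a number $L\ge1$. A *curve* is a $C^s$ function $g:\mathbb R\to[-\frac18,\frac18]$ whose derivatives up to order $s$ are bounded by $L$. An *amplitude* is a $C^2$ function whose derivatives of orders zero to two are bounded by $L$. Both models consist of images $x^*=Sf$ with $\|x^*\|_2\le1$.

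- The image is **piecewise smooth** if $f$ is the sum of a periodic amplitude and at most $L$ edges. An edge is a function $\Psi(t)\mathbf 1\{t_2>g(t_1)\}$, where $g$ is a curve and $\Psi$ is an amplitude supported in $[-\frac14,\frac14]^2$. Edges may be translated and have their coordinates interchanged. By a partition of unity, this covers the usual cartoon model $f_0+f_1\mathbf 1_\Omega$ with a $C^s$ boundary.

- The image is a **filament of width $w$**, where $1/N\le w\le1/32$, if
$$f(t)=w^{-1/2}\,\Psi\big(t_1,(t_2-g(t_1))/w\big),$$
where $g$ is a curve and $\Psi$ is an amplitude supported in $[-\frac14,\frac14]\times[-1,1]$. The factor $w^{-1/2}$ keeps the energy of order one. Filaments model vessels and fibers.

**Theorem 3.** *Let $A$ be Gaussian with $\log^3n\le m\le n/4$. Let $k\ge n^C$ and $\eta\le n^{-C}$. With probability at least $1-Ce^{-cm}$, the limit $x_\infty$ of gradient descent obeys (4) in place of $\bar x$, for all $x^*$ and $\delta$ as in Theorem 1. On the same event:*

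*(a) For every piecewise smooth image,*
$$\|x_\infty-x^*\|_2\le C\left(\frac{\log^3n}{m}\right)^{\frac{3s-1}{5s-1}}.$$

*(b) For every $w$ and every filament of width $w$,*
$$\|x_\infty-x^*\|_2\le C\sqrt{\frac{w^{-1/s}\log^3n}{m}}.$$

The same network, initialization and step size achieve both bounds. They do not depend on $w$, $L$ or $s$, as long as $s\le q+1$.

### 4.1 Scope

The exponent in the width grows with $q$, and the width is far larger than in practice. In our regime the weights $\mathbf c_j$ move very little. The adaptivity comes from the gains and output weights, which amplify rare channels.

The exponent in Theorem 3(a) is not minimax optimal. For $s=2$, a method built on curvelets attains exponent one [CD04, Don06]. Deeper networks and subsampled Fourier measurements are not covered by Theorem 3.

## 5 Comparison with total variation and wavelets

**Theorem 4.** *In (a) and (b), let $N$ be a power of two and let $A$ be Gaussian with $C\le m\le cn$.*

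*(a) There is a piecewise smooth image such that, with probability at least $0.9$, every anisotropic TV minimizer has error at least $c/\sqrt{m\log m}$ and every Haar $\ell_1$ minimizer has error at least $c/\sqrt m$.*

*(b) Let $x^*$ be any filament of width $w$. With probability at least $0.9$, every minimizer $\hat x$ of any of the three classical methods obeys*
$$\|\hat x-x^*\|_2^2\ge\|x^*\|_2^2-C\sqrt{mw}.$$

*(c) If $1\le m\le cw^{-1/s}$, then for every $A\in\mathbb R^{m\times n}$ there are two filaments of width $w$, at distance at least $c$, with the same measurements.*

By (c), the number of measurements that Theorem 3(b) needs for a small constant error is optimal up to a factor $\log^3n$. By (b), throughout the range
$$w^{-1/s}\log^3n\ll m\ll w^{-1},$$
the un-trained network recovers a filament of constant energy with vanishing error, while the classical methods recover essentially none of it. For isotropic TV we prove a separation only on filaments.

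## 6 Related literature

The closest earlier work is [HS20b], together with its denoising counterpart [HS20a]. Later analyses of over-parameterized un-trained networks also keep the Jacobian near its initial value [Lia+24, BFQ24]; see the surveys [Alk+25, Arr+26]. The guarantees for under-parameterized decoders [Hec19, JH19] are nonlinear, but they assume that one can minimize over, or project onto, the range of the network. The effect of channel normalization on optimization was studied in [DH19]. We know of no earlier proof that an un-trained network fitted by gradient descent is more accurate than TV minimization, for which the standard guarantee is [NW13].

That a product parameterization turns gradient flow into mirror flow for the hyperbolic entropy is due to Woodworth et al. [Woo+20]. See [VKR19, CMR26] for its use in sparse recovery, and [Chi22, CB20] for related dynamics on measures. Theorem 2 carries this mechanism over to the generator (2).

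Using the convexity of entropy to obtain convergence in norm goes back to Borwein and Lewis [BL91]. Inequality (6) below is a variational source condition in the sense of [Hof+07].

Approximating curves by polynomial pieces of adapted length is the idea behind curvelets [CD04], surflets [Cha+09] and multiscale filament detection [ADH06]. Those dictionaries are designed for the purpose, whereas here the pieces occur among the random channels of a standard layer. Theorem 4(b) uses the idea of the quotient property [Woj10].

## 7 Proof sketch

**Closeness to the infinitely wide generator.** The channels form a Lipschitz family of fixed dimension. If one channel has a large correlation with $\xi$, then an inverse polynomial fraction of them do. Since $F$ is exponential in these correlations, they all stay of order $\log n$. Each of the $k$ channels therefore has weight at most $n^C/k$, and the calculation of Section 3 is accurate.

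**The error of the entropy minimizer.** Put $h=\bar x-x^*$. Uniform convexity bounds $\|h\|_G^2$ by a multiple of $Q(x^*)-Q(\bar x)$. Because $Q$ is convex and shift invariant, blurring $\bar x$ can only decrease $Q$. After blurring at scale $\delta$, the image $\bar x$ is within $\omega(\delta)+C\|h\|_2/\delta$ of $x^*$ in the generator norm. Finally, $h\in\ker A$ forces $\|h\|_2\le C\sqrt{\log n/m}\,\|h\|_G$.

**Concluding the argument.** If a trigonometric polynomial barely exceeds zero along a polynomial arc, its positive part is a curved needle, which normalization rescales to unit norm. A tube of width $w$ around a $C^s$ curve splits into $w^{-1/s}$ needles of length $w^{1/s}$. Its generator norm is thus at most $Cw^\beta$, where
$$\beta=\frac{s-1}{2s}.$$
An edge is a sum of tubes of dyadic widths, which gives $\omega(\delta)\le C\delta^\beta$.

## A Proof of Theorem 1

We use two standard facts in the appendix.

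**(F1)** *Gordon's escape theorem* [Ver18, Thm. 9.4.7]. Let $T$ be a subset of the unit sphere and $Z$ a standard Gaussian vector. If $m\ge C(\mathbb E\sup_{x\in T}\langle Z,x\rangle)^2$, then the kernel of a Gaussian $A$ misses $T$ with probability at least $1-2e^{-cm}$.

**(F2)** [Ver12, Cor. 5.35]. For $m\le m'$, the singular values of an $m\times m'$ matrix with iid $\mathcal N(0,1)$ entries are within $\sqrt m+a$ of $\sqrt{m'}$ with probability at least $1-2e^{-a^2/2}$.

A cyclic shift of the pixels acts orthogonally on the range of $U$ and commutes with the ReLU and with $P$. Hence $F$, $Q$ and $\|\cdot\|_G$ are shift invariant. We also have
$$\nabla F(\xi)=\langle\xi,e\rangle e+\tfrac12\mathbb E[\sinh(2\langle\xi,\phi\rangle)\phi],\qquad \nabla^2F(\xi)=ee^T+\mathbb E[\cosh(2\langle\xi,\phi\rangle)\phi\phi^T].$$
Put $M(\xi)=\max_{\|\mathbf c\|_2=1}|\langle\xi,\phi(\mathbf c)\rangle|$ and $\Phi(\xi)=F(\xi)-\langle\xi,x^*\rangle$.

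**Lemma 1.** *There are $\mu\in[n^{-C},1]$ and $\Lambda\in[1,C\log n]$, depending only on $n$ and $q$, such that:*

1. *$\|P\xi\|_2\le2\sqrt n\,M(\xi)$ and $\|x\|_G\le3\sqrt n\,\|x\|_2$ for all $\xi,x$.*
2. *$\nabla^2F\succeq ee^T+\mathbb E[\phi\phi^T]\succeq\mu I$.*
3. *If $\|x^*\|_2\le1$ and $\Phi(\xi)\le1$, then $M(\xi)\le\Lambda$.*

*Proof.* The polynomial $z(t)=\cos2\pi t_1+\cos2\pi t_2-1-\cos(\pi/N)$ is positive at the origin and negative at all other grid points. It has $z(0)\ge2/N^2$ and $\|z\|_{L^2}\le4$. For the corresponding unit vector $\mathbf c$, the image $\mathrm{ReLU}(U\mathbf c)$ is a single pixel of height at least $1/(2N^3)\ge\epsilon$. By shifting, for each pixel $p$ some channel equals $a\,P\mathbf 1_{\{p\}}$ with $a\ge1/2$. So $\|P\xi\|_\infty\le2M(\xi)$ and $\|x\|_G\le|\langle x,e\rangle|+2\|x\|_1$, which proves part 1.

By part 1 and the Lipschitz bound on $\phi$, we have $|\langle\xi,\phi\rangle|\ge M(\xi)/2$ on the cap of radius $\epsilon/(4\sqrt n)$ around a maximizer. The sphere is covered by $(3/\varrho)^D$ caps of radius $\varrho\le1$, so this cap has probability at least $\nu_0=(\epsilon/(12\sqrt n))^D$. Thus
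$$\mathbb E\langle\xi,\phi\rangle^2\ge\nu_0M(\xi)^2/4\ge\nu_0\|P\xi\|_2^2/(16n),$$
which proves part 2. The same cap gives, with $M=M(\xi)$,
$$\Phi(\xi)\ge\tfrac12\langle\xi,e\rangle^2-|\langle\xi,e\rangle|+\tfrac{\nu_0}4(\cosh M-1)-2\sqrt n\,M .$$
So $\Phi(\xi)\le1$ implies $\nu_0(\cosh M-1)\le6+8\sqrt n\,M$, and part 3 follows. ∎

By part 2, $\nabla F$ is a bijection, and $Q$ is strictly convex and differentiable with $\nabla Q=(\nabla F)^{-1}$. Both $F$ and $Q$ are nonnegative.

Let $\xi^*=\nabla Q(x^*)$, which minimizes $\Phi$. Let $\bar\xi$ minimize $\Phi$ on the range of $A^T$. Then $A\nabla F(\bar\xi)=y$ and $\bar\xi\perp\ker A$, so $\bar x=\nabla F(\bar\xi)$ is the unique solution of (3).

As $\Phi(0)=0$, part 3 gives $M(\xi^*),M(\bar\xi)\le\Lambda$. Also $|\langle\xi^*,e\rangle|=|\langle x^*,e\rangle|\le1$. Hence
$$|\langle\xi^*,x\rangle|\le\Lambda\|x\|_G\ \text{ for all }x,\qquad Q(x^*)+F(\xi^*)=\langle\xi^*,x^*\rangle\le\Lambda B. \tag{5}$$

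**Lemma 2 (Uniform convexity).** *With $\mathcal D=Q(x^*)-Q(\bar x)$, we have $\|\bar x-x^*\|_G^2\le C\Lambda B\,\mathcal D$.*

*Proof.* Since $\langle\bar\xi,\bar x\rangle=\langle\bar\xi,x^*\rangle$, conjugacy gives
$$\mathcal D=F(\bar\xi)-F(\xi^*)-\langle\nabla F(\xi^*),\bar\xi-\xi^*\rangle .$$
Define the random variables $E_\pm=\exp(\pm\langle\xi^*,\phi\rangle)$ and $Y_\pm=\exp(\pm\langle\bar\xi,\phi\rangle)-E_\pm$. The inequality $\exp(2a)-1-2a\ge(\exp(a)-1)^2$ yields
$$\mathcal D\ge\tfrac12\langle\bar\xi-\xi^*,e\rangle^2+\tfrac18\mathbb E[Y_+^2+Y_-^2].$$
On the other hand,
$$\bar x-x^*=\langle\bar\xi-\xi^*,e\rangle e+\tfrac14\sum_\pm\pm\,\mathbb E\big[(2E_\pm Y_\pm+Y_\pm^2)\phi\big].$$
By (5), $\mathbb E[E_+^2+E_-^2]\le2+8F(\xi^*)\le10\Lambda B$. The triangle and Cauchy–Schwarz inequalities give
$$\|\bar x-x^*\|_G\le\sqrt{2\mathcal D}+\sqrt{20\Lambda B\mathcal D}+2\mathcal D .$$
Finally, $\mathcal D\le Q(x^*)\le\Lambda B$. ∎

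**Lemma 3 (Null space).** *With probability at least $1-2e^{-cm}$, every $h\in\ker A$ obeys $\|h\|_2\le C\sqrt{\log n/m}\,\|h\|_G$.*

*Proof.* By the Sauer–Shelah lemma, the set of positive entries of $U\mathbf c$ takes at most $(n+1)^D$ values. So $e$ and all channels lie in a union of $(n+1)^D+1$ subspaces of dimension at most $D$. The norm of the projection of a standard Gaussian vector onto one of them has mean at most $\sqrt D$ and is 1-Lipschitz. Gaussian concentration gives $\mathbb E\sup_{\|x\|_G\le1}\langle Z,x\rangle\le C\sqrt{\log n}$. Apply (F1) to the unit vectors with $\|x\|_G\le c\sqrt{m/\log n}$. ∎

**Lemma 4 (Blurring).** *For $2/N\le\delta\le1$ there is a probability vector $\pi_\delta$, supported on $\|d\|_\infty\le\delta N$, such that $\|\pi_\delta*h\|_G\le C\|h\|_2/\delta$ for all $h$.*

This is proved in Appendix C, using only Lemma 1.

**Concluding the proof of Theorem 1.** Let $h=\bar x-x^*$. Convexity and shift invariance give $Q(\pi_\delta*\bar x)\le Q(\bar x)$. By convexity again, (5) and Lemma 4,
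$$\mathcal D\le Q(x^*)-Q(\pi_\delta*\bar x)\le\langle\xi^*,x^*-\pi_\delta*x^*-\pi_\delta*h\rangle\le\Lambda\big(\omega(\delta)+C\|h\|_2/\delta\big). \tag{6}$$
Combining this with Lemmas 2 and 3,
$$\|h\|_2^2\le\frac{CB}{\tilde m}\left(\omega(\delta)+\frac{\|h\|_2}{\delta}\right).$$
Solving the quadratic inequality proves (4). ∎

## B The dynamics of gradient descent (proof of Theorem 2)

Dividing $A$ and $y$ by $\|A\|$ and multiplying $\eta$ by $\|A\|^2$ leaves the iterates unchanged. So assume $\|A\|=1$.

In this section $O(a)$ denotes a quantity of norm at most $(n\kappa)^Ca$, with $C$ independent of $k$, $\eta$ and the iteration. Put $\zeta_0=\eta+k^{-1/(8D)}$. By choosing the constant in the theorem large, we can make each $O(\zeta_0)$ term below smaller than any fixed power of $\zeta/(n\kappa)$.

**The initialization.** Partition the sphere into at most $3^Dk^{1/8}$ cells of diameter at most $2k^{-1/(8D)}$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\sqrt k}$ the fraction of initial weights in each cell is within $k^{-1/4}$ of its probability. On this event, every vector- or matrix-valued function $\psi$ on the sphere whose size and Lipschitz constant are $O(1)$ obeys
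$$\frac1k\sum_j\psi(\mathbf c_{j,0})=\mathbb E\psi(\mathbf c)+O(\zeta_0). \tag{7}$$

**The updates.** Define
$$r_\tau=y-Ax_\tau,\quad \rho_\tau=A^Tr_\tau,\quad \xi_\tau=\eta\sum_{i<\tau}\rho_i,\quad \phi_{j,\tau}=\phi(\mathbf c_{j,\tau}),\quad u^\pm_{j,\tau}=\gamma_{j,\tau}\pm v_{j,\tau}.$$
Gradient descent gives $b_\tau=\langle\xi_\tau,e\rangle$ and
$$u^\pm_{j,\tau+1}=u^\pm_{j,\tau}\big(1\pm\eta\langle\rho_\tau,\phi_{j,\tau}\rangle\big),\qquad \|\mathbf c_{j,\tau+1}-\mathbf c_{j,\tau}\|_2\le\frac\eta\epsilon|v_{j,\tau}\gamma_{j,\tau}|\,\|\rho_\tau\|_2 . \tag{8}$$
We prove by induction that, for all $i$ and $j$,
$$\|r_i\|_2\le\Big(1-\frac{\eta\mu}{4\kappa^2}\Big)^i,\qquad \Phi(\xi_i)\le1,\qquad \big|\log(\sqrt k\,u^\pm_{j,i})\mp\langle\xi_i,\phi_{j,0}\rangle\big|\le\tfrac1{10}. \tag{9}$$
These claims hold for $i=0$. Suppose that they hold for all $i\le\tau$.

**Step I: The channels move little.** The first claim gives $\eta\sum_{i\le\tau}\|\rho_i\|_2\le4\kappa^2/\mu=O(1)$. The second gives $M(\xi_i)\le\Lambda$, by Lemma 1. The third then gives $(u^\pm_{j,i})^2=O(1/k)$, so $v_{j,i}\gamma_{j,i}=O(1/k)$. By (8), for $i\le\tau$,
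$$\phi_{j,i+1}-\phi_{j,i}=O(\eta\|\rho_i\|_2/k),\qquad \phi_{j,i+1}-\phi_{j,0}=O(1/k). \tag{10}$$

**Step II: The output follows $\nabla F$.** Take logarithms in (8), and use (10) together with $|\log(1+a)-a|\le a^2$ for $|a|\le\frac12$. For $i\le\tau+1$ this gives
$$\log(\sqrt k\,u^\pm_{j,i})=\pm\langle\xi_i,\phi_{j,0}\rangle+O(\zeta_0).$$
This proves the third claim at $\tau+1$. Since $v\gamma=((u^+)^2-(u^-)^2)/4$, it also shows that, for $i\le\tau$,
$$k\,v_{j,i}\gamma_{j,i}=\tfrac12\sinh(2\langle\xi_i,\phi_{j,0}\rangle)+O(\zeta_0).$$
By Lemma 1, the function $\mathbf c\mapsto\sinh(2\langle\xi_i,\phi(\mathbf c)\rangle)\phi(\mathbf c)$ has size and Lipschitz constant $O(1)$. So (7) and (10) give
$$x_i=\nabla F(\xi_i)+O(\zeta_0),\qquad i\le\tau. \tag{11}$$

**Step III: The dual iterates stay bounded.** The Hessian of $F$ is $O(1)$ on the convex set $\{M\le\Lambda+1\}$, which contains $\xi_i$ and $\xi_{i+1}$ for $i\le\tau$. By Taylor's theorem and (11),
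$$\Phi(\xi_{i+1})-\Phi(\xi_i)=\eta\langle x_i-x^*,\rho_i\rangle+O(\zeta_0\eta\|\rho_i\|_2).$$
The first term equals $-\eta\|r_i\|_2^2\le0$. Summing gives $\Phi(\xi_{\tau+1})\le O(\zeta_0)\le1$.

**Step IV: The residual contracts.** We omit the index $\tau$ from the parameters. With $a_j=\eta\langle\rho_\tau,\phi_j\rangle$, one step changes $v_j\gamma_j$ by $a_j(\gamma_j^2+v_j^2)+a_j^2v_j\gamma_j$. Together with (10), this yields
$$x_{\tau+1}-x_\tau=\eta K\rho_\tau+O(\zeta_0\eta\|\rho_\tau\|_2),\qquad K=ee^T+\sum_j(\gamma_j^2+v_j^2)\phi_j\phi_j^T .$$
By (9), $\gamma_j^2+v_j^2\ge u_j^+u_j^-\ge0.8/k$. So (7), (10) and Lemma 1 give $K\succeq\frac\mu2I$. Also $K=O(1)$, so $\eta\|K\|\le1$. Since $r_\tau$ lies in the range of $A$,
$$\|r_{\tau+1}\|_2\le\Big(1-\frac{\eta\mu}{2\kappa^2}+\eta\,O(\zeta_0)\Big)\|r_\tau\|_2\le\Big(1-\frac{\eta\mu}{4\kappa^2}\Big)\|r_\tau\|_2 .$$
This completes the induction.

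**Step V: The limit.** The increments of $\theta_\tau$ and $\xi_\tau$ are $O(\eta\|\rho_\tau\|_2)$, so both sequences converge. The limits satisfy $Ax_\infty=y$ and (11). The vector $\xi_\infty-\bar\xi$ lies in the range of $A^T$, so it is orthogonal to $x_\infty-\bar x$. By strong convexity,
$$\mu\|\xi_\infty-\bar\xi\|_2^2\le\langle\nabla F(\xi_\infty)-\bar x,\xi_\infty-\bar\xi\rangle=\langle\nabla F(\xi_\infty)-x_\infty,\xi_\infty-\bar\xi\rangle .$$
Hence $\xi_\infty-\bar\xi=O(\zeta_0)$. Both points lie in $\{M\le\Lambda\}$, where the Hessian is $O(1)$. By (11), $\|x_\infty-\bar x\|_2=O(\zeta_0)\le\zeta$. ∎

## C Edges and filaments (proofs of Lemma 4 and Theorem 3)

### C.1 Curved needles

Write $z_+=\mathrm{ReLU}(z)$. For $z\in V$ and $f\in L^2$, we claim that
$$\|Sz_+\|_G\le2\|z_+\|_{L^2}+\epsilon\|z\|_{L^2},\qquad \|Sf\|_G\le3\sqrt n\,\|f\|_{L^2}. \tag{12}$$
The second bound follows from Lemma 1. For the first, the definition of $\phi(\mathbf c/\|\mathbf c\|_2)$ gives
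$$\|(U\mathbf c)_+\|_G\le2\|(U\mathbf c)_+\|_2+\epsilon\|\mathbf c\|_2 .$$
Now $Sz_+$ is the average over $a\in[0,1)^2$ of the images $(z((p+a)/N)_+/N)_p$. Each has the form $(U\mathbf c)_+$ with $\|\mathbf c\|_2=\|z\|_{L^2}$, and their squared norms average to $\|z_+\|_{L^2}^2$. Jensen's inequality proves (12).

On the open square $(-\frac12,\frac12)^2$, put
$$X_i=\tan\pi t_i,\qquad \Theta(t)=\cos^{2q}(\pi t_1)\cos^{2q}(\pi t_2).$$
For $0\le i,j\le2q$, the function $\Theta X_1^iX_2^j$ belongs to $V$ and is bounded by one. Let $0<w\le\ell\le1$ and $|X^\circ|\le C$, and let $\Pi$ be a polynomial of degree at most $q$ with coefficients bounded by $C$. Define the *needle coordinates*
$$u(t)=\left(\frac{X_1-X^\circ}{\ell},\ \frac{X_2-\Pi(X_1)}{w}\right).$$

**Lemma 5.** *Let $H\in C^2(\mathbb R^2)$ be supported in $|u|\le C$. Let $0<\lambda\le1$ with $\lambda w\ge n^{-2}$. Then $f(t)=\Theta(t)H(u(t))$ obeys*
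$$\|Sf\|_G\le C\sqrt{\ell w}\,\big(\lambda^{-1}\|H\|_{L^1}+\lambda\|\Delta H\|_{L^1}\big).$$
*The same holds after translating $f$ or interchanging its coordinates.*

*Proof.* The fundamental solution of $1-\Delta$ on $\mathbb R^2$ is
$$\mathcal K(u)=\int_0^\infty\frac1{4\pi\alpha}\exp\Big(-\alpha-\frac{|u|^2}{4\alpha}\Big)\,d\alpha .$$
Insert the identity $\exp(-a)=\int_0^\infty(1-a/\sigma)_+\,\sigma\exp(-\sigma)\,d\sigma$ with $a=|u|^2/(4\alpha)$, and put $R=2\sqrt{\alpha\sigma}$. This gives
$$\mathcal K(u)=\int(1-|u|^2/R^2)_+\,d\nu(R)$$
for a positive measure $\nu$ with $\int(R+\sqrt R)\,d\nu<\infty$. Since $H=\lambda^{-2}\mathcal K(\cdot/\lambda)*(H-\lambda^2\Delta H)$, we obtain
$$f=\lambda^{-2}\iint(H-\lambda^2\Delta H)(a)\,(z_{a,R})_+\,d\nu(R)\,da,\qquad z_{a,R}=\Theta\cdot\Big(1-\frac{|u-a|^2}{\lambda^2R^2}\Big). \tag{13}$$

The function $|u-a|^2$ is a polynomial of degree at most $2q$ in each $X_i$, with coefficients at most $Cw^{-2}$. So $z_{a,R}\in V$ and $\|z_{a,R}\|_{L^2}\le C(1+(\lambda Rw)^{-2})$. The positive part of $z_{a,R}$ is at most one and is supported on a set of area at most $\lambda^2R^2\ell w$. Hence $\|(z_{a,R})_+\|_{L^2}\le\lambda R\sqrt{\ell w}$, and (13) converges absolutely in $L^2$.

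If $R\ge1/n$, then $\lambda Rw\ge n^{-3}$. So $\epsilon\|z_{a,R}\|_{L^2}\le Cn^{-3}\le C\lambda R\sqrt{\ell w}$, and we use the first bound in (12). If $R<1/n$, we use the second bound and $\sqrt n\,R\le\sqrt R$. In both cases
$$\|S(z_{a,R})_+\|_G\le C\lambda\sqrt{\ell w}\,(R+\sqrt R).$$
Integrating this in (13) proves the bound. The last assertion holds because $V$ is invariant under both operations. ∎

Take $\ell=w=1$, $X^\circ=0$ and $\Pi=0$, and use a fixed smooth partition of unity on the torus. For every periodic $C^2$ function $f$ and $n^{-2}\le\lambda\le1$, Lemma 5 gives
$$\|Sf\|_G\le C\big(\lambda^{-1}\|f\|_{L^1}+\lambda\|f\|_{W^{2,1}}\big). \tag{14}$$

**Proof of Lemma 4.** Let $f_0$ equal $Nh(p)$ on pixel $p$, so that $Sf_0=h$ and $\|f_0\|_{L^1}\le\|h\|_2$. Let $f$ be the convolution of $f_0$ with a fixed smooth probability density, rescaled to be supported in $[-\delta/2,\delta/2]^2$. Then $Sf=\pi_\delta*h$ for a probability vector $\pi_\delta$ that does not depend on $h$ and is supported on $\|d\|_\infty\le\delta N/2+1\le\delta N$. Moreover, $\|f\|_{L^1}\le\|h\|_2$ and $\|f\|_{W^{2,1}}\le C\delta^{-2}\|h\|_2$. Apply (14) with $\lambda=\delta$. ∎

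### C.2 Tubes

Recall that $\beta=(s-1)/(2s)$, so $0<\beta<\frac12$. For $d\in\mathbb R^2$, write $f_d=f(\cdot-d)$ and $|d|=\|d\|_\infty$.

**Lemma 6.** *Let $g$ be a curve and $n^{-2}\le w\le1/16$. Let $f(t)=\Psi(t,(t_2-g(t_1))/w)$, where $\Psi(t,a)$ has $C^2$ norm at most $C$ and vanishes unless $|t_1|\le\frac14$ and $|a|\le1$. Then*
$$\|Sf\|_G\le Cw^\beta,\qquad \|S(f-f_d)\|_G\le Cw^\beta\sqrt{|d|/w}\quad\text{for }1/N\le|d|\le w .$$

*Proof.* Both $f$ and $f_d$ are supported in $\|t\|_\infty\le5/16$. On a fixed neighborhood of this set, the map $t\mapsto X$, its inverse and $1/\Theta$ have bounded derivatives. In the coordinates $X$, the curve and its translate are the graphs of functions $\tilde g$ and $\tilde g_d$ with bounded $C^s$ norms, and $|\tilde g-\tilde g_d|\le Cw$.

Put $\ell=w^{1/s}$. Choose a smooth $\vartheta$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\vartheta(\cdot-i)=1$. Multiplication by $\vartheta(X_1/\ell-i)$ splits $f$ and $f_d$ into at most $C/\ell$ pieces. For piece $i$, use the needle coordinates with $X^\circ=i\ell$ and with $\Pi$ the Taylor polynomial of $\tilde g$ at $X^\circ$ of degree $s-1\le q$.

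In these coordinates the curve is $u_2=\Gamma(u_1)$, where
$$\Gamma(u_1)=(\tilde g-\Pi)(X^\circ+\ell u_1)/w .$$
Since $\ell^s=w$, both $\Gamma$ and $\Gamma^{(s)}$ are bounded by $C$ on $[-1,1]$. Hence so are the intermediate derivatives. The same is true with $\tilde g_d$ in place of $\tilde g$.

The last argument of $\Psi$ equals $u_2-\Gamma(u_1)$ times the divided difference of $\pi^{-1}\arctan$ at $X_2$ and $\tilde g(X_1)$. This divided difference is a smooth function of its two arguments, and it is bounded below on bounded sets. Therefore $H=\vartheta(u_1)f/\Theta$, as a function of $u$, is supported in $|u|\le C$ and has $C^2$ norm at most $C$. The same holds for $H_d=\vartheta(u_1)f_d/\Theta$. Since $f$ is $C/w$-Lipschitz, we also have $|H-H_d|\le C|d|/w$.

Apply Lemma 5 to $H$ with $\lambda=1$, and to $H-H_d$ with $\lambda=\sqrt{|d|/w}$. Each piece contributes at most $C\lambda\sqrt{\ell w}$. The total is at most $C\lambda\sqrt{w/\ell}=C\lambda w^\beta$. ∎

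**Lemma 7.** *A piecewise smooth image has $B\le C$ and $\omega(\delta)\le C\delta^\beta$ for $\delta\le1$.*

*Proof.* Fix $d\in N^{-1}\mathbb Z^2$ with $0<|d|\le1$. Then $Sf_d$ is a cyclic shift of $Sf$. It suffices to prove $\|Sf\|_G\le C$ and $\|S(f-f_d)\|_G\le C|d|^\beta$ for each summand $f$ of the image.

If $f$ is periodic with bounded $C^2$ norm, apply (14) to $f$ with $\lambda=1$ and to $f-f_d$ with $\lambda=\sqrt{|d|}$. This gives the bounds $C$ and $C\sqrt{|d|}\le C|d|^\beta$.

Now let $f=\Psi(t)\mathbf 1\{t_2>g(t_1)\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put
$$w_j=2^{-j-4},\qquad f^{(j)}(t)=\Psi(t)\,\chi\big((t_2-g(t_1))/w_j\big).$$
Let $J$ be the largest index with $w_J\ge n^{-2}$, and write
$$f=f^{(0)}+\sum_{j<J}\big(f^{(j+1)}-f^{(j)}\big)+\big(f-f^{(J)}\big).$$
The first term has bounded $C^2$ norm and was treated above. The last has $L^2$ norm at most $C/n$. By (12), its discretization has generator norm at most $C/N\le C|d|^\beta$.

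Lemma 6 applies to the $j$-th middle term with $w=w_j$. These terms contribute at most $C\sum_jw_j^\beta\le C$ to $\|Sf\|_G$. Their contribution to $\|S(f-f_d)\|_G$ is at most
$$C\sum_{w_j<|d|}w_j^\beta+C\sqrt{|d|}\sum_{w_j\ge|d|}w_j^{\beta-1/2}\le C|d|^\beta .$$
Translated and transposed edges are covered by the last assertion of Lemma 5. ∎

### C.3 Concluding the proof of Theorem 3

By (F2), we have $\kappa\le7$ and $\|A\|^2\le4n$ with probability at least $1-2e^{-m/8}$. Theorem 2 with $\zeta=1/n$ then gives $\|x_\infty-\bar x\|_2\le1/n$. Since $1/n\le B/(\delta\tilde m)$, Theorem 1 shows that $x_\infty$ obeys (4).

For (a), use Lemma 7 and take $\delta=\min\{1,2\tilde m^{-1/(2+\beta)}\}$, which is at least $2/N$. The error is at most $C\tilde m^{-(1+\beta)/(2+\beta)}$, and $(1+\beta)/(2+\beta)=(3s-1)/(5s-1)$.

For (b), Lemma 6 gives $B\le Cw^{\beta-1/2}=Cw^{-1/(2s)}$. Take $\delta=1$ and use $\omega(1)\le2B$. ∎

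## D Lower bounds (proof of Theorem 4)

Let $W\in\mathbb R^{n\times2m}$ be a fixed matrix with orthonormal columns. By (F2), with probability at least $1-Ce^{-cm}$ we have $\|y\|_2\le2$, and all singular values of $AW$ are at least $0.3$. On this event,
$$a=(AW)^\dagger y\quad\text{obeys}\quad AWa=y,\qquad\|a\|_2\le C,\qquad\|a\|_1\le C\sqrt m . \tag{15}$$

**Proof of (a).** Fix a smooth 1-periodic function $\psi$ that is minimal on one interval of length $\frac14$, maximal on another, and monotone in between. Require $\psi'\ge c$ on an interval $I$ of length $\frac18$. After scaling $\psi$ by a small constant, $x^*=S(\psi(t_1)+\psi(t_2))$ belongs to the piecewise smooth class. It has $\mathrm{TV}(x^*)\ge c$, and both of its forward differences are at least $c/n$ between pixels contained in $I\times I$.

*Anisotropic TV.* For any image $x$, the variation along a row or column is at least twice the difference between its averages over the two plateaus of $\psi$. Summing over rows and columns gives a vector $\xi_0$ with entries at most $C/N$ in absolute value such that
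$$\mathrm{TV}(x)\ge\langle\xi_0,x\rangle\ \text{ for all }x,\qquad \mathrm{TV}(x^*)=\langle\xi_0,x^*\rangle,\qquad\|\xi_0\|_2\le C .$$

Place $2m$ disjoint squares in $I\times I$, each of side $J+1$ pixels, where $J\ge4$ is of order $N/\sqrt m$. On each square take the unit-norm multiple of $\sin(2\pi i/J)\sin(2\pi j/J)$, $0\le i,j\le J$. Let these images be the columns of $W$. Their forward differences are at most $C/J^2\le Cm/n$ in absolute value.

The columns of $W$ are orthogonal to $x^*$, so $AW$ is independent of $y$. By rotation invariance, the direction of the vector $a$ in (15) is uniform. Hence $\|a\|_\infty\le C\sqrt{\log m/m}$ with probability at least $0.9$.

Let $\lambda=c/\sqrt{m\log m}$ with $c$ small, and put $x'=(1-\lambda)x^*+\lambda Wa$. Then $Ax'=y$. Every row and column of $x'$ is still monotone between the two plateaus, on which $Wa$ vanishes. So $\mathrm{TV}(x')=(1-\lambda)\mathrm{TV}(x^*)$. Every minimizer $\hat x$ therefore obeys
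$$C\|\hat x-x^*\|_2\ge\langle\xi_0,x^*-\hat x\rangle\ge\mathrm{TV}(x^*)-\mathrm{TV}(x')\ge c\lambda .$$

*Haar.* Almost surely, every minimizer has at most $m$ nonzero Haar coefficients. Indeed, the optimality conditions provide a vector in $\mathbb R^m$ whose inner product with the measurement of each active basis function is $\pm1$. Almost surely, no $m+1$ of these independent Gaussian equations can be solved simultaneously.

The region $I\times I$ contains $2m$ dyadic squares of side $J'\ge2$ pixels, with $J'$ of order $N/\sqrt m$. Each carries a Haar coefficient of $x^*$ of size at least $cJ'^2/n\ge c/m$. A minimizer misses at least $m$ of them, so its squared error is at least $c/m$.

**Proof of (b).** For each $p_1$, a filament obeys $\sum_{p_2}|x^*(p_1,p_2)|\le C\sqrt w$.

For either version of TV, apply (15) with $2m$ standard basis vectors. Since $\mathrm{TV}(x)\le4\|x\|_1$ and the two versions differ by at most a factor $\sqrt2$, every minimizer has $\mathrm{TV}(\hat x)\le C\sqrt m$. The largest absolute entry on a line of pixels is at most the variation along it plus the mean absolute entry. Hence
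$$\langle\hat x,x^*\rangle\le C\sqrt w\,\big(\mathrm{TV}(\hat x)+\|\hat x\|_1/N\big)\le C\sqrt{mw}+C\sqrt w\,\|\hat x\|_2 .$$
Expanding $\|\hat x-x^*\|_2^2$ and minimizing over $\|\hat x\|_2$ proves the claim.

For Haar minimization, apply (15) with $2m$ Haar functions. The coefficients of a minimizer then have $\ell_1$ norm at most $C\sqrt m$. A Haar function on a square of side $J$ has entries $\pm1/J$ and meets $J$ values of $p_1$. So every Haar coefficient of $x^*$ is at most $C\sqrt w$ in absolute value. Hence $\langle\hat x,x^*\rangle\le C\sqrt{mw}$, and the claim follows.

**Proof of (c).** Divide $[-\frac18,\frac18]$ into $2m$ equal intervals. Let $\psi_i$ be a smooth bump with values in $[0,1]$, supported in the $i$-th interval and equal to one on its middle half, with $|\psi_i^{(j)}|\le Cm^j$ for $j\le s$. For $a\in[-1,1]^{2m}$, the function $g_a=3w\sum_ia_i\psi_i$ is a curve, because $wm^s\le c$.

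Fix a small nonnegative amplitude that is at least $c$ on $[-\frac18,\frac18]\times[-\frac12,\frac12]$. Let $x_a$ be the filament along $g_a$ with this amplitude.

Given a unit vector $\alpha\in\mathbb R^{m+1}$, evaluate the polynomial with coefficients $\alpha$ at $1,\dots,2m$. At least $m$ of the values are nonzero. By compactness, the $m$-th largest absolute value is at least some $1/R>0$, uniformly in $\alpha$. Multiply the values by $R$ and clip them to $[-1,1]$. This defines a continuous odd map $\alpha\mapsto a(\alpha)$ with at least $m$ coordinates equal to $\pm1$. By the Borsuk–Ulam theorem, $Ax_a=Ax_{-a}$ for some $a=a(\alpha)$.

At least $cN$ values of $p_1$ have their pixels inside the middle halves of intervals with $|a_i|=1$. For each of them the two curves are $6w$ apart, so $x_a(p_1,\cdot)$ and $x_{-a}(p_1,\cdot)$ have disjoint supports. The entries of $x_a(p_1,\cdot)$ sum to at least $c\sqrt w$, and at most $4wN$ of them are nonzero. Their squares therefore sum to at least $c/N$. Summing over these $p_1$ gives $\|x_a-x_{-a}\|_2^2\ge c$. ∎
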